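# Limits of supervision in Krylov estimation of the functional envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS) and the functional envelope method build a Krylov space from the sample covariance, in order to select the eigenfunctions that matter to the response instead of the leading ones. In this article, we determine how much selection such a space can perform. Take any design, and any scalar response whose conditional density and second moment are bounded by a power of the sample size $n$. With high probability, the number of dimensions that the PLS space places above a given eigenvalue level is then determined by the predictors alone, up to $O(\log^2n)$ dimensions and a relative shift $1/n$ of the level. The bound is uniform in the number of components, and its order is attained.

We then consider functional predictors with polynomially decaying, regularly spaced eigenvalues, and envelopes of dimension $u$ among the first $n^{c}$ eigenfunctions, for a small $c>0$. When the loadings are at least polynomially large, we find the sample size that PLS needs, up to a power of the largest index. For an envelope of leading eigenfunctions it is exponential in $u$, with an explicit exponent, whereas direct selection of principal components needs polynomially many observations. For Gaussian predictors, a noisy response and an envelope among the first $O(u)$ eigenfunctions, the block Krylov estimator based on cumulative slicing also fails once $u$ exceeds a multiple of $\log n$, whatever the number of steps.

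*Keywords:* Envelope model, functional data, Krylov space, partial least squares, sufficient dimension reduction.

## 1. Introduction

Envelopes entered sufficient dimension reduction with Cook et al. [7], who avoided inverting the predictor covariance $\Sigma$ by applying its powers to a few seed vectors. The resulting Krylov spaces grow until they reach the smallest reducing subspace of $\Sigma$ that contains the central subspace. Building on Helland [11], Cook et al. [6] showed that partial least squares (PLS) estimates this envelope. Zhang et al. [18] carried the construction over to functional predictors, with seeds obtained by cumulative slicing [16]. Its appeal is that it is supervised. Principal component analysis keeps the leading eigenfunctions of $\Sigma$, while the envelope keeps those related to the response, wherever they lie in the spectrum.

The consistency results for the envelope in [6, 7, 18] hold its dimension $u$ fixed. Later theory allows many predictors [5] or many components [1, 10, 13], but it concerns prediction and the regression coefficient. It leaves open whether a Krylov space still selects the material eigenfunctions when there are more than a few of them. For functional data this is a central question, since $u$ has no natural bound.

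The goal of this paper is to answer it. Our main result, Theorem 2, holds for every design and needs no regression model, only bounds on the conditional density and second moment of the response. It says that the response can move at most $O(\log^2n)$ dimensions of the PLS space across a level of the spectrum. The number of dimensions on each side is otherwise the same as for a response of pure noise. For polynomially decaying eigenvalues, we then find eigenfunctions that PLS is forced to include (Theorem 3) and the sample size that it needs for a given envelope (Theorem 4). Theorem 5 treats the estimator of [18], with any fixed number of seeds and any number of steps.

Several ideas come from numerical analysis and approximation theory. Krylov bases and subspaces are known to be badly conditioned [2, 4]. Kuijlaars [12] showed that, when the eigenvalue distribution has a suitable limit, the limiting distribution of the Ritz values is insensitive to the starting vector. Discrepancy bounds of squared logarithmic order for zeros of polynomials on an interval go back to Blatt [3] and Totik [15]. Our use of Zolotarev's rational functions follows Beckermann and Townsend [2]. Theorem 1 is a nonasymptotic form of the insensitivity to the starting vector, valid for every spectrum. To our knowledge, both this inequality and the statistical thresholds are new.

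As a motivating example, let $X$ be Brownian motion on $[0,1]$, with eigenfunctions $\phi_1,\phi_2,\ldots$, and let $Y=\langle\phi_1+\cdots+\phi_u,X\rangle+\epsilon$ with standard normal noise. The envelope is spanned by the first $u$ eigenfunctions, and principal components estimate it from a number of observations polynomial in $u$. PLS needs $(5.18\ldots+o(1))^u$ observations. Moreover, for this response or for pure noise, the PLS space with $k$ components essentially contains the first $(2/\pi-o(1))k$ eigenfunctions, when $k/\log n\to\infty$ and $k$ is at most a small power of $n$.

## 2. Spectral profile of a Krylov space

### 2.1. Envelopes and Krylov spaces

Let $X$ be a centered random element of a real separable Hilbert space $\mathcal H$, with covariance $\Sigma=\sum_j\theta_j\phi_j\otimes\phi_j$, and let $Y\in\mathbb R$. Given an inverse regression kernel $\Lambda$ and distinct eigenvalues, write
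$$J=\{j:\langle\phi_j,\Lambda\phi_j\rangle>0\},\qquad \mathcal E=\mathrm{span}(\phi_j:j\in J),\qquad u=|J| .$$
Under the linearity and coverage conditions, $\mathcal E$ is the envelope of the central subspace [18, Proposition 2]. We take the display as the definition of the target, so these conditions are not needed. PLS corresponds to $\Lambda=v\otimes v$ with $v=\mathrm E(YX)$.

For an operator $A$ and a vector $w$, let $\mathcal K_k(A,w)=\mathrm{span}(w,Aw,\ldots,A^{k-1}w)$. For PLS we have $\mathcal K_u(\Sigma,v)=\mathcal E$. The sample versions are
$$\widehat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \widehat v=\frac1n\sum_{i=1}^nY_iX_i,\qquad \widehat{\mathcal K}_k=\mathcal K_k(\widehat\Sigma,\widehat v).$$
The eigenvalues $\widehat\theta_j$ of $\widehat\Sigma$ are listed in decreasing order, with eigenfunctions $\widehat\phi_j$. We write $P_{\mathcal S}$ for the projection onto $\mathcal S$. For an index set $I$, the projections onto $\mathrm{span}(\phi_j:j\in I)$ and $\mathrm{span}(\widehat\phi_j:j\in I)$ are $P_I$ and $\widehat P_I$. Operators carry the operator norm unless the Hilbert–Schmidt norm is indicated.

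### 2.2. Definition of the profile

We first need a way to say where in the spectrum a subspace lies.

**Definition 1.** *Let $A$ be compact and positive semidefinite, and let $\Pi_t$ project onto its eigenspaces with eigenvalue greater than $t$. The spectral profile of $\mathcal K_k(A,w)$ is $N_k(t;w)=\mathrm{tr}\{P_{\mathcal K_k(A,w)}\Pi_t\}$.*

If the Krylov space is spanned by eigenfunctions, then $N_k(t;w)$ counts those with eigenvalue above $t$. In the population, therefore, $N_u(t;v)$ counts the material eigenvalues above $t$, and the response can place these anywhere.

**Definition 2.** *Vectors $w$ and $w'$ are $\kappa$-comparable if, for some $c>0$, we have $c\|Ew\|\le\|Ew'\|\le\kappa c\|Ew\|$ for every eigenprojection $E$ of $A$.*

**Theorem 1.** *If $w$ and $w'$ are $\kappa$-comparable, then for all $k\ge1$ and $0<s<t$,*
$$N_k(t;w)\le N_k(s;w')+\frac1{\pi^2}\log(4\kappa k)\,\log\frac{16t}{t-s}+3 .$$

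The bound involves neither the eigenvalues of $A$ nor their number. A population seed escapes it by having loadings that are exactly zero. Sampling noise replaces these zeros by numbers that are only polynomially small.

### 2.3. Influence of the response

Take $A=\widehat\Sigma$. Let $v^\circ=\sum_\theta\theta^{1/2}\psi_\theta$, where $\theta$ runs over the distinct nonzero eigenvalues and $\psi_\theta$ is a unit eigenvector for $\theta$. The profile $N_k^\circ(t)=N_k(t;v^\circ)$ is a function of the predictors alone.

**Theorem 2.** *Let $X_1,\ldots,X_n$ be arbitrary, fixed or random. Suppose that, given them, $Y_1,\ldots,Y_n$ are independent with densities bounded by $B$, and that $\sum_i\mathrm EY_i^2\le n\sigma^2$. With probability at least $1-1/n$, simultaneously for all $k\ge1$, $t>0$ and $\varepsilon\in(0,1]$,*
$$N_k^\circ\{t(1+\varepsilon)\}-\Delta_n(\varepsilon)\le N_k(t;\widehat v)\le N_k^\circ\{t/(1+\varepsilon)\}+\Delta_n(\varepsilon),$$
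*where $\Delta_n(\varepsilon)=\pi^{-2}\log(36B\sigma n^4)\log(32/\varepsilon)+3$.*

When $B\sigma$ is at most a power of $n$, the error is $O(\log n)$ for fixed $\varepsilon$ and $O(\log^2n)$ for $\varepsilon\asymp1/n$. The theorem covers centered predictors and data-dependent choices of $k$. The next result shows that the order $\log^2n$ cannot be reduced.

**Proposition 1.** *For every large even $n$, there is a fixed design with no eigenvalue of $\widehat\Sigma$ in $(2-1/n,2+1/n)$, and there are two response vectors with independent normal coordinates of variance one and mean in $[0,n^{15}]$, such that their seeds satisfy*
$$N_{n/2}(2;\widehat v)-N_{n/2}(2;\widehat v')\ge\tfrac16\log^2n$$
*with probability tending to one.*

Theorem 2 has the following consequence for envelope estimation.

**Corollary 1.** *Let two responses on the same predictors satisfy the conditions of Theorem 2, with PLS spaces $\widehat{\mathcal K}_u$ and $\widehat{\mathcal K}'_u$. Let $\mathcal E$ and $\mathcal E'$ be $u$-dimensional reducing subspaces of $\Sigma$, on which the eigenvalues are at least $t>0$ and at most $t/2$, respectively. With probability at least $1-2/n$,*
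$$\|P_{\widehat{\mathcal K}_u}-P_{\mathcal E}\|_{\rm HS}^2+\|P_{\widehat{\mathcal K}'_u}-P_{\mathcal E'}\|_{\rm HS}^2\ge2u-4\Delta_n(1/10)-72u\|\widehat\Sigma-\Sigma\|/t .$$

The rule that ignores the data and always reports $\mathcal E$ has total error $2u$. If $\Delta_n(1/10)=o(u)$ and $\|\widehat\Sigma-\Sigma\|=o_p(t)$, then PLS does no better to first order, even when $\mathcal E$ and $\mathcal E'$ are the true envelopes of the two responses.

**Remark 1.** (What the response can still do) Theorem 2 fixes the number of dimensions that each spectral band receives. It does not fix the directions chosen within a band.

## 3. Sample size for envelope estimation

### 3.1. Eigenfunctions selected by PLS

From now on the pairs $(X_i,Y_i)$ are iid. The law of $X$ is fixed, while the conditional law of $Y$, and hence $J$, may depend on $n$. We use the following conditions, in which $B$ is a constant.

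C1. One has $\mathrm E\|X\|^4<\infty$. For some $\alpha>1$, the sequence $j^\alpha\theta_j$ has a finite positive limit and $\theta_j-\theta_{j+1}\ge j^{-\alpha-1}/B$.

C2. The conditional density of $Y$ given $X$ is bounded by $B$, and $\mathrm EY^4\le B$.

The positive constants $c_0$, $c$ and $C$ do not depend on $n$, $k$ or $J$. "With high probability" means with probability tending to one. Define
$$c_\alpha=\Big\{\int_0^1(1-s^\alpha)^{-1/2}ds\Big\}^{-1},\qquad\text{so that } c_2=2/\pi .$$

**Theorem 3.** *Assume C1–C2, and fix $\varepsilon\in(0,1)$ and an integer $M\geq1$. There are $c_0,c,C$ such that, with high probability, for all $k$ with $C\log n\le k\le n^{c_0}$:*

*(i) $\|(I-P_{\widehat{\mathcal K}_k})\widehat\phi_j\|\le e^{-ck}$ for every $j\le(1-\varepsilon)c_\alpha k$;*

*(ii) $\widehat{\mathcal K}_k$ has a subspace of dimension at least $ck$ on which $\|\widehat P_{\{1,\ldots,Mk\}}x\|\le e^{-ck}\|x\|$.*

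In this range the sample eigenfunctions are close to the population ones. By (i), PLS includes the leading eigenfunctions whether or not they are material. By (ii), if $J\subseteq\{1,\ldots,Mu\}$, then a fixed fraction of the dimensions of $\widehat{\mathcal K}_u$ is nearly orthogonal to the envelope.

### 3.2. Estimating the envelope by PLS

Let $J$ be the finite set of indices on which $v$ loads, and let $m=\max J$. We add a condition on the loadings.

C3. One has $|\langle v,\phi_j\rangle|\ge m^{-B}$ for all $j\in J$.

The sample size is governed by Lagrange interpolation at the material eigenvalues. Put
$$\ell_j(x)=\prod_{i\in J\setminus\{j\}}\frac{x-\theta_i}{\theta_j-\theta_i},\qquad L(J)=\max_{j\in J}\,\sup_{l\notin J}|\ell_j(\theta_l)| .$$

**Theorem 4.** *Assume C1–C3. There are $c_0,C$ such that the following holds when $m\to\infty$ and $m\le n^{c_0}$. In probability, $\|P_{\widehat{\mathcal K}_u}-P_{\mathcal E}\|$ tends to $0$ if $n\ge m^CL(J)^2$, and it tends to $1$ if $n\le m^{-C}L(J)^2$.*

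**Corollary 2.** *In Theorem 4, let $J=\{1,\ldots,u\}$ and*
$$\gamma_\alpha=\sup_{0<x\le1}\Big\{-\int_0^1\log|1-(s/x)^\alpha|\,ds\Big\}>0 .$$
*The error tends to $0$ if $\limsup u/\log n<1/(2\gamma_\alpha)$, and to $1$ if $\liminf u/\log n>1/(2\gamma_\alpha)$.*

For $\alpha=2$, integration gives $\gamma_2=\log\{x^2/(1-x^2)\}$, where $x\,\mathrm{artanh}\,x=1$. Thus $e^{2\gamma_2}=5.18\ldots$, the constant in the motivating example.

### 3.3. The block Krylov estimator

Let $\widehat V$ consist of $d$ orthonormal vectors computed from the data, with $d$ fixed. Following [18], form
$$\widehat R_K=(\widehat V,\widehat\Sigma\widehat V,\ldots,\widehat\Sigma^{K-1}\widehat V).$$
Let $\widehat{\mathcal E}_K$ be spanned by the left singular vectors of the $u$ largest nonzero singular values of $\widehat R_K$, or of all nonzero ones if there are fewer. We only require that the seeds carry some noise.

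C4. With high probability, $\mathrm{span}(\widehat V)$ contains a unit vector $w$ with $\sum_{j>u^2}\langle w,\widehat\phi_j\rangle^2\ge n^{-B'}$, for some constant $B'$.

**Theorem 5.** *Assume C1 and C4, and let $J\subseteq\{1,\ldots,Mu\}$ for a fixed integer $M$. There are $c_0,C$ such that, if $C\log n\le u\le n^{c_0}$, then $\inf_{K\ge1}\|P_{\widehat{\mathcal E}_K}-P_{\mathcal E}\|\to1$ in probability.*

For cumulative slicing, let $F$ be the distribution function of $Y$, and put
$$\mu_y=\mathrm E\{X\mathbf 1(Y\le y)\},\qquad\Lambda=\int\mu_y\otimes\mu_y\,dF(y).$$
Replacing $\mathrm E$ and $F$ by their empirical versions gives $\widehat\mu_y$ and $\widehat\Lambda$. The seeds $\widehat V$ are the $d$ leading eigenvectors of $\widehat\Lambda$.

**Lemma 1.** *Assume C1, $u\to\infty$ and $u\le n^{c_0}$ for a small $c_0$. Then C4 holds in each of the following cases.*

*(i) $\widehat V=\widehat v/\|\widehat v\|$ and C2 holds.*

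*(ii) $\widehat V$ is obtained by cumulative slicing, $X$ is Gaussian, and $\Lambda$ has rank $d$ with nonzero eigenvalues at least $1/B$. In addition, $\mathrm E\,\mathrm{var}\{g(Y)\mid X\}\ge1/B$, where $g(y)=\int\mathbf 1(y\le y')\langle\mu_{y'},\nu\rangle\,dF(y')$ and $\nu$ is a leading unit eigenvector of $\Lambda$.*

The last requirement keeps $g(Y)$ away from being a function of $X$. The motivating example satisfies all the conditions in (ii).

### 3.4. Direct selection

The exponential cost belongs to the Krylov construction. To see this, consider the estimator of Zhang et al. [17], which selects the set $\widehat J$ of indices with the $u$ largest scores $\langle\widehat\phi_j,\widehat\Lambda\widehat\phi_j\rangle$. The following is a routine perturbation bound, included for comparison.

**Proposition 2.** *Assume C1. Let $\Lambda\geq0$, $\|\Lambda\|\le B$ and $\|\widehat\Lambda-\Lambda\|=O_p(n^{-1/2})$, and let $\langle\phi_j,\Lambda\phi_j\rangle\ge m^{-2B}$ on $J$, where $m=\max J$. There are $c_0,C$ such that, if $m\to\infty$ and $m\le n^{c_0}$, then $\|\widehat P_{\widehat J}-P_{\mathcal E}\|\le m^Cn^{-1/2}$ with high probability.*

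**Remark 2.** (Scope) These results concern the recovery of the envelope, and they do not imply that PLS predicts poorly. They are compatible with the theorems for fixed $u$ in [6, 7, 18]. Theorems 1–4 treat a single seed, and for several seeds we prove only Theorem 5. We do not prove that $c_\alpha$ is the largest possible constant in Theorem 3.

## Appendix

We use three published facts.

(F1) For $0<s<t<T$ and $r\ge1$, there are nonzero real polynomials $f,g$ of degree at most $r$ such that $|f|\le|g|$ on $[0,s]$ and
$$|f|\ge\tfrac14\exp\big[\pi^2r/\log\{16t/(t-s)\}\big]\,|g|\quad\text{on }[t,T].$$
This is the bound in [2] on the Zolotarev number of two intervals, whose cross-ratio here is at most $t/(t-s)$.

(F2) If independent real variables have densities bounded by $B$, then their inner product with a unit vector has density at most $\sqrt2B$ [14, Theorem 1.2].

(F3) Let $P$ and $P'$ be spectral projections of self-adjoint operators $A$ and $A'$. If the spectral set of $P$ lies in an interval at distance $\delta$ from that of $P'$, then $\|PP'\|\le\|A-A'\|/\delta$ [9].

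**Proof of Theorem 1.** Rescale $w'$ so that $c=1$ in Definition 2. For every bounded function $\varphi$ on the spectrum,
$$\|\varphi(A)w\|\le\|\varphi(A)w'\|\le\kappa\|\varphi(A)w\| .$$
The two Krylov sequences stop growing at the same step. We may therefore assume that $p\mapsto p(A)w$ is injective on polynomials of degree less than $k$. Put
$$r=\big\lceil\pi^{-2}\log(4\kappa k)\log\{16t/(t-s)\}\big\rceil .$$
The claim is trivial if $r\ge k$. Otherwise take $f,g$ from (F1) with $T>\max(t,\|A\|)$, so that $|f|\le|g|$ on $[0,s]$ and $|f|\ge\kappa k|g|$ on $[t,T]$.

Suppose that the compression of $\Pi_t$ to $\mathcal K_k(A,w)$ has exactly $a$ eigenvalues that are at least $1/k$. Then $N_k(t;w)\le a+1$. Their eigenvectors span a space $\mathcal F$ of dimension $a$ on which $\|\Pi_tx\|^2\ge\|x\|^2/k$.

The vectors $(gp)(A)w$ with $\deg p<k-r$ form a subspace of codimension $r$ in $\mathcal K_k(A,w)$. Hence the polynomials $p$ of such degree for which $x=(gp)(A)w$ belongs to $\mathcal F$ form a space of dimension at least $a-r$. For such $p$, let $x'=(fp)(A)w'$, which belongs to $\mathcal K_k(A,w')$. Then
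$$\|x'\|\ge\|\Pi_tx'\|\ge\kappa k\|\Pi_tx\|\ge\kappa k^{1/2}\|x\|,\qquad\|(I-\Pi_s)x'\|\le\kappa\|x\| .$$
So $p\mapsto x'$ is injective, and $\|\Pi_sx'\|^2\ge(1-1/k)\|x'\|^2$ on its range. Taking the trace over this range gives $N_k(s;w')\ge a-r-1$. Therefore $N_k(t;w)\le N_k(s;w')+r+2$. □

**Proof of Theorem 2.** The singular value decomposition of the design gives orthonormal vectors $e_j\in\mathbb R^n$, one for each nonzero $\widehat\theta_j$, that depend only on the predictors and satisfy
$$\Big\langle\frac1n\sum_ih_iX_i,\widehat\phi_j\Big\rangle=(\widehat\theta_j/n)^{1/2}\langle h,e_j\rangle\qquad\text{for all }h\in\mathbb R^n. \tag{1}$$
Write $\mathbf Y=(Y_1,\ldots,Y_n)$. By (F2), a union bound and Markov's inequality, with probability at least $1-1/n$,
$$\min_j|\langle\mathbf Y,e_j\rangle|\ge(6Bn^2)^{-1},\qquad\|\mathbf Y\|\le\sqrt2\,\sigma n . \tag{2}$$
On this event $\widehat v$ and $v^\circ$ are $9B\sigma n^3$-comparable. Both Krylov sequences are constant for $k\ge n$, so we may take $k\le n$. Apply Theorem 1 in both directions, using $(1+\varepsilon)/\varepsilon\le2/\varepsilon$. □

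**Proof of Proposition 1.** Let $k=n/2$, $\vartheta_j=(j-1/2)\pi/n$ and $x_j=\cos\vartheta_j$ for $j\le n$, so that $|x_j|\ge1/n$. Take $X_j=\{n(2+x_j)\}^{1/2}\phi_j$ with orthonormal $\phi_j$. Let $w=\sum_j\phi_j$, let $P$ project onto $\mathcal K_k(\widehat\Sigma,w)$, and put $\Pi=\Pi_2$.

The Chebyshev polynomials $T_l$ with $l<n$ are orthogonal on the points $x_j$. The Christoffel–Darboux formula gives
$$P_{ij}=\frac{T_k(x_i)T_{k-1}(x_j)-T_{k-1}(x_i)T_k(x_j)}{n(x_i-x_j)},\qquad i\ne j .$$
Consider indices $i,j\le n/2$ that are congruent to $1$ modulo $4$. For these, $T_k(x_i)=2^{-1/2}$ and $T_{k-1}(x_i)=2^{-1/2}(\cos\vartheta_i+\sin\vartheta_i)$. With $\tau_i=\tan(\pi/4-\vartheta_i/2)\in(0,1)$, parity gives
$$(-1)^{k-1}2nP_{i,n+1-j}=1+\tan\frac{\vartheta_i+\vartheta_j}2=1-\tau_i+\frac{1+\tau_i^2}{\tau_i+\tau_j}. \tag{3}$$

The available values $\tau_i$ have spacing $O(1/n)$. With $h=1/\log n$, we can therefore choose $r\ge\frac15\log^2n$ of them in $[n^{-1/2},1]$ whose consecutive ratios are at least $e^h$. The Cauchy matrix $H=\{1/(\tau_i+\tau_j)\}$ on the chosen values is positive definite, and
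$$(H^{-1})_{ii}=2\tau_i\prod_{j\ne i}\Big(\frac{\tau_i+\tau_j}{\tau_i-\tau_j}\Big)^2\le2\prod_{l\ge1}\coth^4(lh/2)\le2e^{\pi^2/h},$$
because $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Its least eigenvalue is thus at least $n^{-\pi^2}/(2r)$. The term $1-\tau_i$ in (3) has rank one. Hence $\Pi P(I-\Pi)$ has at least $r-1$ singular values above $n^{-13}$.

The squares of its nonzero singular values are the nonzero numbers $\lambda(1-\lambda)$, where $\lambda$ runs over the eigenvalues of the compression of $\Pi$ to the Krylov space. So at least $r-1$ of the odds $\lambda/(1-\lambda)$ lie in $[n^{-26},n^{26}]$. These odds are the min–max values of
$$\|\Pi p(\widehat\Sigma)w\|^2/\|(I-\Pi)p(\widehat\Sigma)w\|^2,\qquad\deg p<k .$$

Give $Y_j$ mean $n^{15}$ when $x_j>0$ and mean $n$ otherwise, and reverse the two means for $Y'_j$. With high probability all the errors are at most $n/2$ in absolute value. Replacing $w$ by $\widehat v$ then multiplies each of the odds by at least $n^{28}/36$. Replacing it by $\widehat v'$ multiplies each by at most $36n^{-28}$. Every eigenvalue thus contributes nonnegatively to the difference of the profiles, and $r-1$ of them contribute $1-o(1)$. □

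**Proof of Corollary 1.** Put $\eta=6\|\widehat\Sigma-\Sigma\|/t$. The claim is trivial if $\eta>1$. By (F3), the spectral projections of $\widehat\Sigma$ satisfy $\|(I-\Pi_{5t/6})P_{\mathcal E}\|\le\eta$ and $\|\Pi_{2t/3}P_{\mathcal E'}\|\le\eta$.

When (2) holds for both responses, the two Krylov spaces have the same dimension $k\le u$. The triangle inequality for the Hilbert–Schmidt norm gives
$$\mathrm{tr}(P_{\widehat{\mathcal K}_u}P_{\mathcal E})\le N_u(5t/6;\widehat v)+3\eta u,\qquad\mathrm{tr}(P_{\widehat{\mathcal K}'_u}P_{\mathcal E'})\le k-N_u(2t/3;\widehat v')+3\eta u .$$
Since $1.1^2<5/4$, Theorem 2 bounds the sum of the two traces by $k+2\Delta_n(1/10)+6\eta u$. The total squared error equals $2k+2u$ minus twice this sum. □

**Preliminaries for Section 3.** We have $\mathrm E\|\widehat\Sigma-\Sigma\|^2=O(1/n)$ and, under C2, $\mathrm E\|\widehat v-v\|^2=O(1/n)$. Let $m\to\infty$ be any sequence with $m\le n^{c_0}$. With high probability these errors are at most $mn^{-1/2}$. Weyl's inequality and (F3), applied to one eigenvalue at a time, then give
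$$\sup_j|\widehat\theta_j-\theta_j|\le mn^{-1/2},\qquad\max_{I\subseteq\{1,\ldots,m^3\}}\|\widehat P_I-P_I\|\le m^Cn^{-1/2}. \tag{4}$$
We take $c_0$ so small that every quantity $m^Cn^{-1/2}$ below tends to zero. In particular, uniformly in $j\le m^3$, we have $\widehat\theta_j/\theta_j\to1$ and $\widehat\theta_j-\widehat\theta_{j+1}\ge j^{-\alpha-1}/(2B)$.

By C1, $1/\theta_{l+1}-1/\theta_l\ge cl^{\alpha-1}$. Summing over $l$ gives
$$\theta_j|1/\theta_i-1/\theta_j|\ge c|i-j|/j, \tag{5}$$
and the same holds for the sample eigenvalues with indices up to $m^3$. Under C2, relations (1) and (2) show that with high probability
$$\|\widehat v\|\le C,\qquad|\langle\widehat v,\widehat\phi_j\rangle|\ge n^{-C}\quad(j\le m^3). \tag{6}$$
Finally, the polynomial $q_a(x)=(1-x/\widehat\theta_a)^a\prod_{i\le a}(1-x/\widehat\theta_i)$ vanishes at $\widehat\theta_1,\ldots,\widehat\theta_a$ and satisfies
$$(1-x/\widehat\theta_a)^{2a}\le q_a(x)\le\exp(-ax/\widehat\theta_a)\quad\text{on }[0,\widehat\theta_a]. \tag{7}$$

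**Proof of Theorem 3.** We use the preliminaries with $m=\lfloor n^{c_0}\rfloor$.

*Proof of (i).* Let $z$ be a unit vector orthogonal to $\widehat{\mathcal K}_k$, and put $\nu_l=\langle z,\widehat\phi_l\rangle\langle\widehat v,\widehat\phi_l\rangle$. Then $\sum_l|\nu_l|\le C$, and $\sum_l\nu_l\widehat\theta_l^{\,i}=0$ for $0\le i<k$. Hence the rational function
$$S(x)=\sum_l\nu_l/(x-\widehat\theta_l)$$
is $O(|x|^{-k-1})$ at infinity.

Fix $j\le(1-\varepsilon)c_\alpha k$ and a small constant $\delta>0$. Let $r=\lceil(1+\delta)j\rceil$ and $b=(\widehat\theta_r+\widehat\theta_{r+1})/2$. The map $x(\zeta)=b(1+\zeta)^2/(4\zeta)$ sends the unit disc conformally onto the complement of $[0,b]$ in the Riemann sphere. For $i\le r$, the preimage of $\widehat\theta_i$ is
$$\zeta_i=(1-y_i)/(1+y_i),\qquad y_i=(1-b/\widehat\theta_i)^{1/2}.$$
Therefore
$$G(\zeta)=S\{x(\zeta)\}\,\zeta^{-k}\prod_{i\le r}\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}$$
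is analytic in the disc.

The circle $|\zeta|=1-1/k$ maps to an ellipse with foci $0$ and $b$. Its distance from $[0,b]$ is attained at the vertices and lies between $b/(4k^2)$ and $b/(2k^2)$. Since $\widehat\theta_r-b\ge cb/k$, every eigenvalue is at distance at least $b/(4k^2)$ from the ellipse, and $\zeta_j$ is inside the circle. The maximum principle gives $|G(\zeta_j)|\le Ck^2/b$.

We evaluate $G(\zeta_j)$ using $|x'(\zeta_j)|(1-\zeta_j^2)\le b/(4\zeta_j^2)$ and $\zeta_j\le e^{-2y_j}$. This gives
$$|\nu_j|\le Ck^2e^{-2(k-2)y_j}\prod_{i\le r,\ i\ne j}\frac{y_i+y_j}{|y_i-y_j|}. \tag{8}$$

Put $y(s)=(1-s^\alpha)^{1/2}$ and $y_*=y\{1/(1+\delta)\}$. As $j$ and $n$ tend to infinity, $y_j\to y_*$. Moreover, $r^{-1}$ times the logarithm of the product in (8) tends to
$$D(\delta)=\int_0^1\log\frac{y(s)+y_*}{|y(s)-y_*|}\,ds .$$
The Riemann sums converge because, by (5), the $i$th term lies between $0$ and $C+\log(r/|i-j|)$.

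As $\delta\to0$, we have $D(\delta)/(2y_*)\to1/c_\alpha$. Indeed, the integrand divided by $2y_*$ tends to $1/y(s)$, and it is at most $2/y(s)$ where $y(s)\ge2y_*$. Near $y=0$ we have $|ds|\le Cy\,dy$, so the remaining region contributes $O(y_*^2)$ to $D(\delta)$.

Now fix $\delta$ small in terms of $\varepsilon$. For $j$ larger than a constant, the product in (8) is at most $\exp\{2y_jk(1-\varepsilon/2)\}$. For the other $j$ it is bounded. In both cases $y_j\ge c$, so $|\nu_j|\le Ck^2e^{-ck}$. Dividing by the loading in (6) bounds $|\langle z,\widehat\phi_j\rangle|$ and proves (i) for $k\ge C\log n$.

*Proof of (ii).* Let $a=\lfloor k/4\rfloor$. By (7), there is $c_1>0$ with $|q_a(\widehat\theta_i)|\le e^{-c_1k}$ for all $i\le Mk$. For a large enough integer constant $M'$, we also have $q_a\ge e^{-c_1k/4}$ on $[0,\widehat\theta_{M'k}]$.

Let $r=\lceil\eta k\rceil$ with $\eta\le1/4$, and put $l_i=M'k+i\lfloor k/r\rfloor$ for $i\le r$. Consecutive nodes $\widehat\theta_{l_i}$ are at least $c'\widehat\theta_a/r$ apart, where $c'\in(0,1]$ does not depend on $\eta$. For $\deg p<r$, Lagrange interpolation gives
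$$\max_{[0,\widehat\theta_a]}|p|\le\sum_{i=1}^r\frac{(r/c')^{r-1}}{(i-1)!(r-i)!}\,|p(\widehat\theta_{l_i})|\le(2e/c')^r\max_i|p(\widehat\theta_{l_i})| .$$
The vector $x=(q_ap)(\widehat\Sigma)\widehat v$ belongs to $\widehat{\mathcal K}_k$. By (6),
$$\|x\|\ge n^{-C}e^{-c_1k/4}\max_i|p(\widehat\theta_{l_i})|,\qquad\|\widehat P_{\{1,\ldots,Mk\}}x\|\le Ce^{-c_1k}(2e/c')^r\max_i|p(\widehat\theta_{l_i})| .$$
These vectors form a space of dimension $r$. The claim follows when $\eta$ is small and $k\ge C\log n$. □

**Proof of Theorem 4.** Let $\widehat\ell_j$ be the Lagrange polynomials for the nodes $\widehat\theta_j$, $j\in J$. Each difference of eigenvalues in $\ell_j(\theta_l)$ is at least $cm^{-\alpha-1}$ in absolute value. By (4), it follows that $\widehat\ell_j(\widehat\theta_l)/\ell_j(\theta_l)\to1$, uniformly in $j\in J$ and $l\notin J$. By (4) and C3, with high probability,
$$\|(I-\widehat P_J)\widehat v\|\le m^Cn^{-1/2},\qquad m^{-B}/2\le|\langle\widehat v,\widehat\phi_j\rangle|\le C\quad(j\in J).$$
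In particular, $\widehat{\mathcal K}_u$ has dimension $u$.

For $x=p(\widehat\Sigma)\widehat v$ with $\deg p<u$, write $p=\sum_{j\in J}p(\widehat\theta_j)\widehat\ell_j$. For every $l\notin J$ this gives $|p(\widehat\theta_l)|\le4um^BL(J)\|\widehat P_Jx\|$. Hence
$$\|(I-\widehat P_J)x\|\le m^CL(J)n^{-1/2}\|\widehat P_Jx\| .$$
Together with (4), this proves the first claim.

For the second claim, note that $\ell_j(\theta_l)/\ell_j(0)\to1$ uniformly in $l\ge m^3$, because $m\theta_{m^3}/\theta_m\to0$. We can therefore choose nonrandom $j\in J$ and $l\notin J$ with $l\le m^3$ and $|\ell_j(\theta_l)|\ge L(J)/2$. By (F2), $|\langle\mathbf Y,e_l\rangle|\ge1/m$ with high probability. Then (1) gives $|\langle\widehat v,\widehat\phi_l\rangle|\ge m^{-C}n^{-1/2}$.

The vector $x=\widehat\ell_j(\widehat\Sigma)\widehat v\in\widehat{\mathcal K}_u$ now satisfies $\|\widehat P_Jx\|\le C$ and $\|x\|\ge m^{-C}L(J)n^{-1/2}$. Under the stated bound on $n$, with a large enough exponent, (4) yields $\|P_{\mathcal E}x\|/\|x\|\to0$. □

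**Proof of Corollary 2.** Here $L(J)=\max_{j\le u}|\ell_j(0)|$, and
$$\log|\ell_j(0)|=-\sum_{i\le u,\ i\ne j}\log|1-\theta_j/\theta_i| .$$
If $j/u\to x\in(0,1]$, this quantity divided by $u$ tends to $-\int_0^1\log|1-(s/x)^\alpha|\,ds$, with (5) controlling the singularity. If $j/u\to0$, then (5) bounds it above by $Cj=o(u)$. The limit is positive at $x=1$. Thus $\log L(J)=\gamma_\alpha u+o(u)$, and Theorem 4 applies with $m=u$. □

**Proof of Theorem 5.** If $dK<u$, then $\dim\widehat{\mathcal E}_K<u$ and the error equals one. So let $K\ge u/d$, and use the preliminaries with $m=u$. Put $a=\lfloor u/(8d)\rfloor$ and $x=q_a(\widehat\Sigma)w$, with $w$ from C4. This vector does not depend on $K$.

By (7), $|q_a(\widehat\theta_i)|\le e^{-cu}$ for $i\le Mu$. For $j>u^2$ we have $q_a(\widehat\theta_j)\ge1-Cu^{1-\alpha}\ge1/2$. Hence
$$\|x\|\ge n^{-B'/2}/2,\qquad\|\widehat P_{\{1,\ldots,Mu\}}x\|\le e^{-cu}.$$
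For $u\ge C\log n$, (4) then gives $\|P_{\mathcal E}x\|/\|x\|\to0$.

It remains to show that $x$ is close to $\widehat{\mathcal E}_K$. Since $2a<K$, we can write $x=\widehat R_Kz$, where $\|z\|$ is the Euclidean norm of the coefficients of $q_a$. Therefore
$$\|z\|\le(1+1/\widehat\theta_a)^{2a}\le\exp\{\alpha u\log u/(4d)+Cu\}.$$

Let $b=\lfloor u/2\rfloor$ and $k_0=\lfloor b/d\rfloor$. Subtract from $\widehat R_K$ its projection onto $\widehat\phi_1,\ldots,\widehat\phi_b$, and then the first $k_0$ blocks of what remains. Together these two operators have rank at most $u$. Consequently the $(u+1)$th singular value of $\widehat R_K$ is at most
$$\Big(\sum_{k\ge k_0}\widehat\theta_{b+1}^{\,2k}\Big)^{1/2}\le\exp\{-\alpha u\log u/(2d)+Cu\}.$$
This singular value equals $\|(I-P_{\widehat{\mathcal E}_K})\widehat R_K\|$. It follows that, uniformly in $K$,
$$\|(I-P_{\widehat{\mathcal E}_K})x\|\le\exp\{-\alpha u\log u/(4d)+Cu\}=o(\|x\|).$$
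Hence $\|(P_{\widehat{\mathcal E}_K}-P_{\mathcal E})x\|/\|x\|\to1$ uniformly in $K$. □

**Proof of Lemma 1.** Case (i) follows from (6) with $m=u$.

In case (ii), conditioning on $Y_l$ shows that $\mathrm E\|\widehat\mu_{Y_l}-\mu_{Y_l}\|^2=O(1/n)$. Since $\|\mu_y\|\le\mathrm E\|X\|$, we get $\|\widehat\Lambda-\Lambda\|=O_p(n^{-1/2})$. By (F3), the projection $\widehat\nu$ of $\nu$ onto $\mathrm{span}(\widehat V)$ satisfies $\|\widehat\nu-\nu\|=o_p(1)$.

The vector $w=\widehat\Lambda\widehat\nu$ lies in $\mathrm{span}(\widehat V)$ and has norm $O_p(1)$. It equals $n^{-1}\sum_ih_iX_i$, where
$$h_i=\frac1n\sum_l\mathbf 1(Y_i\le Y_l)\langle\widehat\mu_{Y_l},\widehat\nu\rangle .$$
Replace $\widehat\mu$ and $\widehat\nu$ by $\mu$ and $\nu$, and then condition on $Y_i$. This shows that $\|h-\mathbf g\|^2=o_p(n)$ for $\mathbf g=(g(Y_1),\ldots,g(Y_n))$.

Write $\mathbf g=\bar{\mathbf g}+\xi$, where $\bar{\mathbf g}$ is the conditional mean given the predictors. The coordinates of $\xi$ are bounded and iid, and they are centered and independent given the predictors. Let $Q$ project onto $e_1,\ldots,e_{u^2}$. With high probability,
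$$\|(I-Q)\mathbf g\|^2\ge\|\xi\|^2-\|Q\xi\|^2+2\langle(I-Q)\bar{\mathbf g},\xi\rangle=\|\xi\|^2-O_p(u^2+n^{1/2})\ge n/(2B).$$
Hence $\|(I-Q)h\|^2\ge cn$.

The Gram matrix of the predictors dominates $\theta_{2n}ZZ^\top$, where $Z$ is an $n\times2n$ standard normal matrix. The least singular value of $Z$ exceeds $n^{1/2}/4$ with high probability [8, Theorem II.13], so $\widehat\theta_n\ge cn^{-\alpha}$. Now (1) gives $\sum_{j>u^2}\langle w,\widehat\phi_j\rangle^2\ge cn^{-\alpha}$. Normalizing $w$ proves C4. □

**Proof of Proposition 2.** By (4), with high probability every score with $j\in J$ is at least $m^{-2B}-m^Cn^{-1/2}$. For $j\notin J$ we have $\|P_J\widehat\phi_j\|\le\|\widehat P_J-P_J\|$. Since $\Lambda=P_J\Lambda P_J$, the score is then at most $m^Cn^{-1/2}$. For small $c_0$ it follows that $\widehat J=J$, and (4) gives the bound. □
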